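# How Many Workers Does It Take to Beat Two-Level Shuffling?

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-level shuffling, each of $N$ workers passes through its $m$ data points in a random order, and a server decides which worker takes the next step. Mohtashami, Stich and Jaggi analyzed this scheme for a server that also acts at random. We ask how much can be gained by a server that knows every gradient but cannot change the workers' local orders. The answer depends on the ratio of $N$ to the dimension $d$. When $N=O(d)$, there are datasets on which no server improves their order error or convergence rate by more than a constant, however large $m$ is. For general $N$, the gain on these datasets is at most $\exp(\tilde O(N^2/d^2))$. Conversely, for workers with comparable gradient covariances, we construct a schedule whose error decays exponentially in $N/(d+\log Nm)$, down to a term that depends only logarithmically on $m$. In particular, any smooth finite sum with bounded gradient heterogeneity can be shuffled once and cut into $\tilde O(d)$ shards that are only read sequentially. Suitable interleavings then match the dependence of GraB on the dataset size and the number of epochs.

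## 1 Introduction

Training on data held by $N$ workers, or stored in $N$ shards, leads to the problem

$$f^\star:=\inf_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^N\sum_{j=1}^m h_{i,j}(x)\Big],\qquad n=Nm .$$

A sequential gradient method takes one step on each $h_{i,j}$ per epoch. Mohtashami, Stich and Jaggi [1] bound its convergence through the **order error** $\sigma_\star$, the largest norm of a prefix sum of the centered gradients. Random reshuffling (RR) gives $\sigma_\star^2\approx n\sigma^2$, where $\sigma^2$ is the gradient variance.

They propose two ways to reduce this error. The first computes all gradients at the start of an epoch and uses them to choose the order. The second, **two-level shuffling**, lets each worker follow its own random order while the server cycles randomly through the workers. It suppresses the variance between workers, but the variance inside the workers generally still contributes $n\sigma^2$.

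We study the combination of these ideas. The local orders stay random, and the server uses the gradients to choose the best **interleaving** of them. This is the freedom available when shuffled shards must be read sequentially. There are roughly $N^n$ interleavings, so one might expect a few workers to be enough to cancel the noise. We show that about $d$ are needed.

Our contributions are:

- A lower bound for all interleavings. For $N=O(d)$, it shows that the within-worker term of [1] and the resulting convergence rate are optimal up to constants.
- An interleaving whose error falls exponentially once $N$ exceeds a multiple of $d+\log n$.
- The rate $\tilde O(1/T+d(nT)^{-2/3})$ after $T$ epochs, for data shuffled once into $\tilde O(d)$ sequential shards.

## 2 Related Works

For smooth non-convex sums, RR has rate $O(n^{-1/3}T^{-2/3})$ for large $T$ [2]. Order-dependent bounds appear in [1, 3]. GraB [4] reaches $\tilde O((nT)^{-2/3})$ in fixed dimension by permuting the data freely. Its distributed version [5] lets the server prescribe every local order. Li, Lyu and Liu [6] balance the order of whole clients, and Li and Lyu [7] give sharp bounds for sequential training with randomly ordered clients. We know of no earlier result that cancels within-worker noise while leaving random local orders intact.

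Cha, Lee and Yun [8] prove lower bounds for arbitrary permutations, matching GraB in $n$ and $T$ on strongly convex problems. Such bounds cannot capture our restriction. For centered gradients of norm at most $G$, an unrestricted order achieves $\sigma_\star\le dG$ [9], and $O(\sqrt d\,G)$ according to a recent preprint [10]. Our lower bound grows as $\sqrt n$ in fixed dimension.

Scheduling random walks with knowledge of their future has been studied with the aim of avoiding collisions [11, 12]. Closer in spirit, Dalang and Mountford [13] show that curves in level sets of the Brownian sheet are nowhere differentiable.

We borrow three ideas. The principle that a Lipschitz function is nearly affine at most scales is due to Dorronsoro [14] and Jones [15]. Asymmetric quadratics were used to turn prefix sums into bias by Rajput, Gupta and Papailiopoulos [16]. Revealing a random object gradually while tracking conditional means is in the spirit of stochastic localization [17].

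## 3 Lower Bounds for Every Interleaving

### 3.1 Setup

We take $m$ to be a power of two. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

At the starting point $x$ of an epoch, put $v_{i,j}=\nabla h_{i,j}(x)-\nabla f(x)$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $v_{i,1},\dots,v_{i,m}$, and define

$$\Sigma=\frac1N\sum_i\Sigma_i,\qquad \sigma_{top}^2=\frac1N\sum_i\|\mu_i\|^2,\qquad \sigma_{low}^2=\max_i\operatorname{tr}\Sigma_i .$$

The **local orders** are independent uniform permutations, one per worker. An **interleaving** is an order of all $n$ functions that respects each local order. Let $S_q$ be the sum of its first $q$ vectors $v_{i,j}$, and let $\sigma_\star=\max_q\|S_q\|$. An epoch applies the steps $x\leftarrow x-\gamma\nabla h_{i,j}(x)$ in this order. We write $x_t$ for the iterate after $t$ epochs and $F_0=f(x_0)-f^\star$.

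We use the following case of [1, Theorem 1]. If each $h_{i,j}$ is $L$-smooth and $\sigma_\star\le\bar\sigma$ in every epoch, then a suitable $\gamma\le1/(Ln)$ gives

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2=O\Big(\frac{LF_0}T+\Big(\frac{\bar\sigma LF_0}{nT}\Big)^{2/3}\Big).\tag{1}$$

For two-level shuffling with $K$ steps per visit, [1, Lemma 2] bounds the expected squared order error by

$$O\big(NK^2\sigma_{top}^2+(m+N(m-K))\sigma_{low}^2\big).\tag{2}$$

If $\sigma_{top}^2\ge\sigma_{low}^2/m$, this expression is at least of order $n\sigma_{low}^2$ for every $K$.

### 3.2 Main Results

Let $\rho=2+N/d$ and $\Psi=\exp(C\rho^2\log^4\rho)$, with $C$ sufficiently large. A **sign dataset** has $v_{i,j}=\sigma(\xi_{i,j}-\bar\xi)/\sqrt d$, where $\xi_{i,j}\in\{\pm1\}^d$ and $\bar\xi$ is their mean. It satisfies $\sigma_{top},\sigma_{low}\le\sigma$.

**Theorem 1.** *Let $m\ge\Psi$. At least 90% of sign datasets have the following property. With probability at least $0.9$ over the local orders, every interleaving satisfies*

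$$\min_{z\in\mathbb R^d}\frac1n\sum_{q=0}^{n-1}\|S_q-z\|_1\ge\sigma\sqrt{dn/\Psi}.\tag{3}$$

*In particular, every interleaving has $\sigma_\star^2\ge n\sigma^2/\Psi$.*

Since (1) is only an upper bound, a large order error need not imply slow convergence. The averaged form (3) is strong enough to give that conclusion.

**Theorem 2.** *Let $m\ge\Psi$ and $nT^2LF_0\ge64\sigma^2$. There are convex $L$-smooth functions $h_{i,j}$ on $\mathbb R^{2d+1}$ with $\sigma_{top}^2,\sigma_{low}^2\le2\sigma^2$ everywhere, and a starting point with gap $F_0$, such that*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge c\,\Psi^{-1/3}\Big(\frac{\sigma LF_0}{\sqrt n\,T}\Big)^{2/3}$$

*for every $0<\gamma\le1/(Ln)$ and every rule for choosing interleavings. The local orders may be reused or redrawn, and the rule may know all of them in advance.*

The proofs are in Appendices A and B.

### 3.3 Discussion

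**Optimality of two-level shuffling.** For $N=O(d)$, the factor $\Psi$ is constant. Theorem 1 then matches (2) with $K\le\sqrt m$, and Theorem 2 matches the resulting $T^{-2/3}$ term. Knowing all gradients and switching workers at every step gains only a constant.

**Why most interleavings do not help.** Each worker's progress is a monotone function of time, so it is nearly affine at most scales. Among about $\rho^2\log^4\rho$ dyadic scales, there is one where the schedule has a description shorter than the number of gradient coordinates it must cancel. A chaining argument shows that the noise at this scale survives.

## 4 Finding Good Interleavings

### 4.1 Effectiveness of Many Workers

Suppose only one worker has nonzero vectors in some direction. Then no interleaving changes the range of the prefix sums in that direction. We therefore ask that the workers share their directions of noise. Fix a parameter $D\ge d+\log n$.

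**Assumption 1 (Comparable local covariances).** *There are $G>0$ and $\kappa\ge1$ such that, for all $i,i',j$,*

$$\|v_{i,j}\|\le G,\qquad \Sigma_i\preceq\kappa\Big(\Sigma_{i'}+\frac{G^2D}mI\Big).$$

The covariances may be singular, and there is no further condition on the worker means. Any bounded dataset split at random satisfies the assumption with an absolute $\kappa$, with probability at least $1-e^{-D}$ (Appendix D).

**Theorem 3.** *There are $c,C$ depending only on $\kappa$ such that the following holds. If Assumption 1 is satisfied and $N\ge CD$, then with probability at least $1-e^{-D}$ some interleaving has*

$$\sigma_\star^2\le C\big(nD\|\Sigma\|\,e^{-cN/D}+N^2DG^2\log^3n\big).$$

Once $N\ge CD\log n$, only the second term matters. The linear dependence on $m$ in (2) has then become polylogarithmic.

**Comparison with the lower bound.** Suppose $d\ge\log n$ and $N\ge Cd$. A random sign dataset is exchangeable, so it satisfies Assumption 1 with $G=2\sigma$ and $D=2d$ with high probability. The standard norm bound for sign matrices [19] also gives $\|\Sigma\|\le C\sigma^2/d$. For $m\ge\Psi$, the best interleaving therefore typically satisfies

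$$e^{-C\rho^2\log^4\rho}\ \le\ \frac{\sigma_\star^2}{n\sigma^2}\ \le\ Ce^{-c\rho}+\frac{CNd\log^3n}{m}.\tag{4}$$

When the last term tends to zero, an unbounded gain over $n\sigma^2$ is possible on these datasets if and only if $N/d$ is unbounded.

The next result needs neither a covariance assumption nor any reshuffling.

**Corollary 4.** *Consider $n$ functions that are $L$-smooth and whose gradients are everywhere within $G$ of $\nabla f$. Shuffle them once and cut the list into $N$ shards of size $m$. Let $D=Cd\log(nT(2+LF_0/G^2))$ and $N\ge CD\log n$. With probability at least $1-1/n$, interleavings of these fixed shards attain (1) with*

$$\bar\sigma^2=CN^2DG^2\log^3n .$$

*For $N=\Theta(D\log n)$, the rate is $\tilde O\big(LF_0/T+d\,(GLF_0/(nT))^{2/3}\big)$.*

### 4.2 Constructing the Interleaving

We view a schedule as an increasing path in $[0,m]^N$ and start from the diagonal. The local orders are revealed from coarse to fine. At each scale, we change the workers' speeds by $O(\sqrt{D/N})$ to cancel the newly revealed noise.

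Each correction solves a linear feasibility problem with two kinds of side constraints. The first keeps the worker means balanced. The second makes the correction orthogonal to the accumulated change in speeds. Squared speed changes therefore add, which keeps most speeds near one for $\Omega(N/D)$ scales. Appendix C gives the construction and its analysis.

## 5 Future Work

The exponents in (4) do not match. A gain polynomial in $m$ needs $N\ge d(\log m)^{1/2-o(1)}$, whereas our construction uses $N=O(d\log m)$. We leave this gap open. Theorem 2 covers the step sizes analyzed in [1], but not larger or varying ones. Like the greedy method of [1], our construction needs all gradients at the start of the epoch. We have not optimized the additive term in Theorem 3, and practical use would also require replacing $d$ by an effective dimension.

## 6 Conclusion

With $O(d)$ workers, a fully informed server cannot improve the worst-case within-worker term of two-level shuffling. With logarithmically more workers, choosing who goes next removes its polynomial dependence on the local dataset size.

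## A Proof of Theorem 1

In all appendices, $\ell_k=m2^{-k}$. For an interleaving, let $\Gamma_i(q/N)$ be the number of steps of worker $i$ among the first $q$. Interpolate linearly, and extend by constants outside $[0,m]$. Each $\Gamma_i$ is nondecreasing, and $\sum_i\Gamma_i(s)=Ns$ on $[0,m]$.

**Lemma 5.** *For each $j\ge1$, every interleaving can be assigned a binary string $\mathrm{code}_j(\Gamma)$, whose length we write as $N2^j\lambda_j(\Gamma)$, so that:*

1. *$\sum_j\lambda_j(\Gamma)^2\le C$;*
2. *$\mathrm{code}_j(\Gamma)=\mathrm{code}_j(\tilde\Gamma)$ implies $\sup_s\|\Gamma(s)-\tilde\Gamma(s)\|_1\le9N\ell_j$.*

*Proof.* Fix a worker and define $\varphi:[0,2m]\to[0,m]$ by $\varphi(s+\Gamma_i(s))=\Gamma_i(s)$. This function is 1-Lipschitz. For a dyadic interval $I\subseteq[0,2m]$, let $\alpha(I)$ be the largest distance of $\varphi$ from its chord over $I$. Let $\delta(I)$ be that distance at the midpoint.

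Bessel's inequality for $\varphi'$ in the Haar basis gives $\sum_I4\delta(I)^2/|I|\le2m$. Refining the chord by repeated bisection and applying Cauchy–Schwarz gives

$$\alpha(I)^2\le\Big(\sum_{r\ge0}\max_{I'}\delta(I')\Big)^2\le C\sum_{r\ge0}2^{r/2}\sum_{I'}\delta(I')^2,$$

where $I'$ ranges over the dyadic subintervals of $I$ of length $2^{-r}|I|$. Dividing by $|I|$ and summing yields $\sum_I\alpha(I)^2/|I|\le Cm$.

Let $q_j$ count the intervals with $\ell_j<\alpha(I)\le2\ell_j$. Among any $q$ distinct dyadic intervals, at least half have length at most $8m/q$. Hence $\sum_j(q_j2^{-j})^2\le C$.

To encode $\varphi$ at level $j$, start from $[0,2m]$ and recursively bisect each interval with $\alpha(I)>\ell_j$. Record the tree and the integer $\lfloor\varphi/\ell_j\rfloor$ at each new midpoint. This integer is within $1+\alpha(I)/\ell_j$ of the average of the two endpoint integers. A self-delimiting encoding therefore has length at most

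$$C+C\sum_{l\le j}q_l(j-l+1).$$

After multiplication by $2^{-j}$, the sum is the convolution of $(q_l2^{-l})$ with the summable sequence $((r+1)2^{-r})$. It is thus bounded in $\ell_2$. Concatenating the workers' strings and using the triangle inequality proves the first claim.

Functions with equal strings differ by at most $h=3\ell_j$. So for each $s$, the point $(s,\tilde\Gamma_i(s))$ is within $h$, in both coordinates, of a point on the graph of $\Gamma_i$. It follows that

$$|\tilde\Gamma_i(s)-\Gamma_i(s)|\le h+\Gamma_i(s+h)-\Gamma_i(s-h).$$

The right-hand sides sum over $i$ to at most $3Nh$. ∎

*Proof of Theorem 1.* By scaling, take $\sigma=\sqrt d$. Draw all signs independently and uniformly. They remain so after the local permutations. By Markov's inequality, it suffices to prove that (3) holds for all interleavings with joint probability at least $0.99$.

**Second differences.** Fix $2\le k\le\log_2m$. Put $b=N\ell_k$ and $R=2^{k-1}-1\ge2^{k-2}$. Fix an integer offset $0\le o<b$, and call the steps $o+rb$, $0\le r\le2R$, checkpoints. Define $Y(\Gamma)\in\mathbb R^{dR}$ by

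$$Y_r=S_{o+2rb}-2S_{o+(2r-1)b}+S_{o+(2r-2)b},\qquad1\le r\le R.$$

The mean $\bar\xi$ cancels. For fixed $\Gamma$, the coordinates of $Y$ are independent sums of $2b$ signs. By Paley–Zygmund, each has absolute value at least $\sqrt b$ with probability at least $1/12$. Hoeffding's inequality gives an absolute $c_0>0$ with

$$\mathbb P\big(\|Y(\Gamma)\|_1<c_0dR\sqrt b\big)\le e^{-c_0dR}.\tag{5}$$

Suppose two fixed interleavings have positions within $\ell_1$-distance $\Delta$ at every checkpoint. Corresponding blocks between checkpoints then differ in at most $2\Delta$ data points. For $u\in\{\pm1\}^{dR}$, the sum $\langle u,Y(\Gamma)-Y(\tilde\Gamma)\rangle$ involves at most $4dR\Delta$ signs, with coefficients of size at most 2. Hoeffding's inequality and a union bound over $u$ give, for $x\ge0$,

$$\mathbb P\Big(\|Y(\Gamma)-Y(\tilde\Gamma)\|_1>\sqrt{32\Delta\,dR\,(dR+x)}\Big)\le e^{-x}.\tag{6}$$

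**Labels.** Let $a$ be a large integer constant and $w=a+\lceil\log_2\rho\rceil$. For $k+a\le j\le k+w$, the level-$j$ label of $\Gamma$ is $\mathrm{code}_j(\Gamma)$. For $j>k+w$, it is $\mathrm{code}_{k+w}(\Gamma)$ followed by the vectors $\lfloor\Gamma/\ell_j\rfloor$ at the checkpoints.

Given the code, each such vector lies in a known $\ell_1$-ball of radius $10N2^{j-k-w}$. This ball contains at most $(C2^{j-k-w})^N$ integer points. The label lengths $H_j$ can therefore be taken to satisfy

$$H_j=N2^j\lambda_j\quad(j\le k+w),\qquad H_j\le H_{k+w}+CNR(j-k-w)\quad(j>k+w).\tag{7}$$

Fix one representative interleaving for every label, independently of the data. Let $\Gamma^j$ be the level-$j$ representative of $\Gamma$. At checkpoints, $\Gamma^j$ and $\Gamma^{j-1}$ are within $27N\ell_j$. For large $j$, the label determines the checkpoint positions, so $Y(\Gamma^j)=Y(\Gamma)$.

**Chaining.** Apply (5) to all level-$(k+a)$ representatives whose labels have length at most $c_0dR/2$. Apply (6) to all pairs $(\Gamma^j,\Gamma^{j-1})$, with $x=dR+j-k+2H_j+2H_{j-1}$. Call $(k,o)$ good if none of these events occurs. The sum of $e^{-2\cdot\text{length}}$ over all binary strings is less than 2. Hence $(k,o)$ is bad with probability at most $Ce^{-c2^k}$.

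If $(k,o)$ is good, then by (7) every $\Gamma$ satisfies

$$\begin{aligned}\frac{\|Y(\Gamma)-Y(\Gamma^{k+a})\|_1}{dR\sqrt b}&\le C\sum_{j>k+a}\sqrt{2^{k-j}\Big(j-k+\frac{H_j+H_{j-1}}{dR}\Big)}\\&\le C\Big(2^{-a/3}+\sqrt{\rho2^{-w}}+\sum_{j=k+a}^{k+w}\sqrt{\rho\lambda_j}\Big).\end{aligned}\tag{8}$$

Here $C$ does not depend on $a$. Since $\rho2^{-w}\le2^{-a}$, we can fix $a$ so that the first two terms contribute at most $c_0/4$.

**Choosing the scale.** Let $M=\lceil C'\rho^2w^4\rceil$, and let $k_0$ be a large constant. The condition $m\ge\Psi$ ensures $k_0+M\le\log_2m$. By Markov's inequality and a sum over $k>k_0$, with probability at least $0.99$ every $k\in(k_0,k_0+M]$ has at least $b/2$ good offsets. Assume this event.

Take any $\Gamma$. By Lemma 5 and averaging, some $k$ in this range has $\sum_{j=k+1}^{k+w}\lambda_j^2\le Cw/M$. Hölder's inequality gives

$$\sum_{j=k+1}^{k+w}\sqrt{\rho\lambda_j}\le C\sqrt\rho\,wM^{-1/4}\le C(C')^{-1/4}.$$

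For large $C'$, the right side of (8) is at most $c_0/2$, and $H_{k+a}/(dR)\le2^{a+2}\rho\lambda_{k+a}\le c_0/2$. Thus $\|Y(\Gamma)\|_1\ge c_0dR\sqrt b/2$ at every good offset.

Second differences do not change when $z$ is subtracted from all $S_q$. Different offsets use different steps. Therefore

$$\frac1n\sum_{q<n}\|S_q-z\|_1\ge\frac1{2n}\cdot\frac b2\cdot\frac{c_0dR\sqrt b}2\ge cd\sqrt{n2^{-k_0-M}}.$$

Since $M\le C\rho^2\log^4\rho$, this proves (3). Taking $z=0$ and using $\|\cdot\|_1\le\sqrt d\|\cdot\|$ gives the bound on $\sigma_\star$. ∎

## B Proof of Theorem 2

Fix a dataset from Theorem 1 and put $\bar\sigma=\sigma\sqrt{n/\Psi}$. Define $\gamma_0$ by

$$\frac{F_0}{\gamma_0nT}=\gamma_0^2L^2\bar\sigma^2=\Big(\frac{\bar\sigma LF_0}{nT}\Big)^{2/3}.\tag{9}$$

The condition on $T$ gives $\gamma_0LnT\ge4$. Let $\nu=1/(2\gamma_0nT)\le L$, and define $\phi$ by $\phi(0)=0$ and $\phi'(r)=L(3r+|r|)/4$. For $y,z\in\mathbb R^d$ and $w\in\mathbb R$, set

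$$h_{i,j}(y,z,w)=\sum_{l=1}^d\big(\phi(y_l)+\phi(z_l)\big)+\langle v_{i,j},y-z\rangle+\frac\nu2w^2 .$$

Start at $y=z=0$ and $w=\sqrt{2F_0/\nu}$. These functions are convex and $L$-smooth, their centered gradients are $(v_{i,j},-v_{i,j},0)$, and the initial gap is $F_0$.

If $\gamma\le\gamma_0$, then $w$ keeps at least half its initial value for $nT$ steps. So $\|\nabla f\|^2\ge\nu F_0/2$ throughout, which is a quarter of (9).

Otherwise $\eta=\gamma Ln\in[4/T,1]$. Put $a=(y-z)/2$ and $B=-\sum_l(y_l+z_l)/2$. A step with vector $v$ satisfies

$$\|a^+-a+\gamma v\|_1\le\gamma L\|a\|_1,\qquad B^+\ge\big(1-\tfrac34\gamma L\big)B+\tfrac14\gamma L\|a\|_1 .$$

In particular, $B\ge0$ always. Let $a_q$ be the value of $a$ after $q$ steps of an epoch, and let $\bar a=\frac1n\sum_{q<n}\|a_q\|_1$. The first inequality gives $\|a_0-\gamma S_q\|_1\le\|a_q\|_1+\eta\bar a$. Averaging over $q$ shows that $\bar a\ge\gamma\sqrt d\,\bar\sigma/2$ whenever (3) holds.

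Since $(1-\frac34\gamma L)^n\ge1-\frac34\eta\ge\frac14$, the second inequality gives

$$\mathbb EB_{t+1}\ge(1-\eta)\mathbb EB_t+c\eta\gamma\sqrt d\,\bar\sigma .$$

Thus $\mathbb EB_t\ge c\gamma\sqrt d\,\bar\sigma$ for $t\ge1/\eta$, which covers at least half of the epochs. Finally, $|\phi'(r)|\ge L|r|/2$ implies $\|\nabla f\|^2\ge L^2B^2/(2d)$. Jensen's inequality and (9) finish the proof. ∎

## C Proof of Theorem 3

Constants in this appendix may depend on $\kappa$. We assume $m\ge32$, since otherwise $\sigma_\star\le32NG$. Put $J=\log_2m-1$, so that $\ell_J=2$, and define

$$\theta=G^2D,\qquad A_k=(\ell_k\Sigma+\theta I)^{-1/2},\qquad |y|_k=\|A_ky\|.$$

Then $\Sigma\preceq\theta I$, and

$$|y|_k\le2^{(k-j)/2}|y|_j\qquad(j\le k).\tag{10}$$

For $k\ge4$, let $P_k$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $C_0\theta/\ell_k$, where $C_0$ is a large constant. For $k\le3$, let $P_k=I$. These projections decrease with $k$ and commute with every $A_j$.

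### C.1 A smooth decomposition of a shuffled walk

**Lemma 6.** *Let $z_1,\dots,z_M\in\mathbb R^d$ have norm at most $2G$. Let $\pi$ be a uniform permutation and $Q$ an orthogonal projection on $\mathbb R^M$. Put $F(u)=\|Q(\langle u,z_{\pi(a)}\rangle)_{a\le M}\|$ and $\bar F(u)=(\mathbb EF(u)^2)^{1/2}$. With probability at least $1-e^{-10D}$, all $u$ satisfy*

$$|F(u)-\bar F(u)|\le\tfrac12\bar F(u)+C\sqrt\theta\|u\|,$$

*where $C$ is absolute.*

*Proof.* By [18, Theorem 3.1], a convex 1-Lipschitz function of a uniformly permuted vector in $[0,1]^M$ deviates from its mean by $t$ or more with probability at most $2e^{-ct^2}$. This also bounds its variance. After rescaling, each fixed $u$ satisfies $|F(u)-\bar F(u)|\le C'\sqrt\theta\|u\|$ except with probability $e^{-13D}$.

Take a $1/8$-net of the unit sphere of the norm $\bar F(u)+8C'\sqrt\theta\|u\|$, with at most $17^d$ points. With the required probability, $|F-\bar F|\le1/8$ on the net. Both functions are seminorms. So on the whole sphere $F\le9/7$, and $|F-\bar F|\le\frac18+\frac9{56}+\frac18<\frac12$. ∎

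Let $W_i(r)$ be the sum of the first $r$ vectors $v_{i,j}-\mu_i$ in worker $i$'s local order.

**Lemma 7.** *On an enlarged probability space, there are a filtration $(\mathcal F_k)$ and $\mathcal F_k$-measurable $C^4$ functions $U_{i,k}:\mathbb R\to\mathbb R^d$, $1\le k\le J$, that are independent over $i$ given $\mathcal F_{k-1}$ and satisfy the following.*

*(a) For unit $u$, real $\tau$ and $0\le r\le4$, the variable $Z=\ell_k^r\langle u,A_kU_{i,k}^{(r)}(\tau)\rangle$ satisfies $\mathbb E[e^{tZ}\mid\mathcal F_{k-1}]\le e^{Ct^2}$ for all real $t$.*

*(b) If also $k\ge4$, $r=1$ and $P_ku=u$, then $\mathbb E[Z^2\mid\mathcal F_{k-1}]\ge c$.*

*(c) With probability at least $1-e^{-2D}$, all $U_{i,k}$ vanish at $0$ and $m$, and $\|W_i(r)-\sum_kU_{i,k}(\tau)\|\le CG$ whenever $\tau\in[0,m]$ and $|r-\tau|\le1$.*

*Proof.* We treat the workers independently. Fix one, write $\bar v_a$ for its vectors minus their mean, and number its slots $0,\dots,m-1$ modulo $m$.

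Let $g_l=\ell_{\lceil l/5\rceil}$ for $l\ge1$, so that every scale is listed five times. Let $H_l=1+g_l+\dots+g_{5J}$, with $H_{5J+1}=1$. All $H_l$ are odd.

Start from a uniform arrangement. In round $l\le5J$, pair every even slot $e$ with $e+H_l$, and swap each pair independently with probability $1/2$. The arrangement stays uniform, and we take the final one as the local order. Let $\mathcal F_k$ contain all randomness through round $5k$.

After round $l$, let $y_l(a)$ be the even slot of the pair containing $a$ in the pairing with shift $H_{l+1}$. If round $l$ leaves $a$ in an even slot, then $y_l(a)=y_{l-1}(a)$. Otherwise $y_l(a)=y_{l-1}(a)+g_l$. The final slot of $a$ is $y_{5J}(a)$ or $y_{5J}(a)+1$.

Let $\psi_l$ be the $m$-periodic density of the infinite sum $\sum_{l'>l}g_{l'}b_{l'}$ modulo $m$, where the $b_{l'}\in\{0,1\}$ are independent fair bits. Define

$$V_l(\tau)=\sum_a\bar v_a\int_0^\tau\psi_l(x-y_l(a))\,dx .$$

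Since $\sum_a\bar v_a=0$, every $V_l$ vanishes at $0$ and $m$. Since $\psi_0$ is constant, $V_0=0$. Moreover, $\psi_{5J}$ is supported on $[0,10]$ modulo $m$. So for $|r-\tau|\le1$, the coefficients of $V_{5J}(\tau)$ and $W_i(r)$ differ only at $O(1)$ slots, and the two sums differ by at most $CG$.

The identity $\psi_{l-1}(x)=\frac12(\psi_l(x)+\psi_l(x-g_l))$ gives

$$V_l(\tau)-V_{l-1}(\tau)=\sum_{e\text{ even}}\varepsilon_e\Delta_e\big(\Xi_l(\tau-e)-\Xi_l(-e)\big),\qquad\Xi_l(x)=\int_{x-g_l}^x\psi_l .\tag{11}$$

Here $\Delta_e$ is half the difference of the pair's two vectors before the round, and the $\varepsilon_e$ are fresh independent signs.

Let $k=\lceil l/5\rceil$. By binary expansion, $\psi_l$ is the periodized density of a sum of five independent uniform variables, each on $[0,\ell_k]$ or $[0,2\ell_k]$. Hence $\Xi_l$ is the periodization of $\Xi(x/\ell_k)$, where $\Xi$ is one of five fixed nonconstant $C^4$ functions supported in $[0,11]$.

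We have $\mathbb E\Delta_e\Delta_e^\top=\frac m{2(m-1)}\Sigma_i$. Apply Lemma 6 with the projection onto the pair differences in an arc, and use Assumption 1. A union bound shows that, with probability at least $1-e^{-2D}$,

$$cM\Sigma-C\theta I\preceq\sum_{e\in\text{arc}}\Delta_e\Delta_e^\top\preceq C(M\Sigma+\theta I)\tag{12}$$

for all workers, rounds and arcs, where $M$ is the number of even slots in the arc.

Whether (12) holds for a worker's round is determined before that round. If it fails, replace the increment (11) by $A_k^{-1}(g\cos(\tau/\ell_k)+g'\sin(\tau/\ell_k))$, with fresh standard Gaussian vectors $g,g'$. For this replacement, the normalized variables in (a) are standard normal. Let $U_{i,k}$ be the sum of the five increments at scale $k$. Property (c) follows.

The coefficients in the $r$-th derivative of (11) are $O(\ell_k^{-r})$ and are supported on two arcs of length at most $11\ell_k$. The upper bound in (12), applied in five successive rounds, gives (a).

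For $k\ge4$, the translates in the periodization do not overlap. So $|\Xi_l'|\ge c/\ell_k$ on an arc with at least $c\ell_k-1$ even slots. By (12), the normalized variance of the first increment is at least $u^\top A_k(c\ell_k\Sigma-C\theta I)A_ku$. If $P_ku=u$ and $C_0$ is large, this is at least a positive constant. Variances of martingale increments add, which gives (b). ∎

### C.2 The path

For $\tau\in\mathbb R^N$, put $X_k(\tau)=\sum_{j\le k}\sum_iU_{i,j}(\tau_i)$. Let $\beta\le1/2$ be a small power of two, fixed in Lemma 10. Until then, constants do not depend on $\beta$. Set

$$\epsilon=\beta^{-2}\sqrt{D/N},\qquad\bar k=\min\{J,\lfloor1/(64\epsilon^2)\rfloor\}.$$

The theorem's hypothesis on $N/D$ lets us assume $\epsilon\le1/16$, and hence $\bar k\ge4$.

We build piecewise linear paths $\Gamma_k:[0,m]\to\mathbb R^N$ with velocities $p_k$. For $k\le3$, let $\Gamma_k(s)=s\mathbf1$. For $4\le k\le\bar k$, the knots of $\Gamma_k$ are the multiples of $\beta\ell_k$. The two end knots never move.

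At an interior knot $s$, let $\tau=\Gamma_{k-1}(s)$, and let $p^\pm$ be the one-sided velocities of $\Gamma_{k-1}$. Call worker $i$ **free** if both $p_i^\pm$ lie in $[1/2,3/2]$. Put

$$a_i=(\mu_i,\ p_i^--1,\ p_i^+-1)\in\mathbb R^{d+2},\qquad Z_i=\ell_kA_k\,\partial_iX_k(\tau).$$

Let $\delta(s)$ be the vector of least norm that is supported on the free workers and satisfies

$$\|\delta\|_\infty\le\epsilon,\qquad\sum_i\delta_ia_i=0,\qquad P_k\Big(A_kX_k(\tau)+\beta\sum_i\delta_iZ_i\Big)=0.\tag{13}$$

If there is no such vector, let $\delta(s)=0$. Set $\Gamma_k(s)=\tau+\beta\ell_k\delta(s)$. For $k>\bar k$, set $\Gamma_k=\Gamma_{\bar k}$. Each $\Gamma_k$ is $\mathcal F_k$-measurable.

**Lemma 8.** *All velocities lie in $[1/4,7/4]^N$, at least $N/2$ workers are free at every interior knot, and $\sum_i\Gamma_{k,i}(s)\mu_i=0$. For $j\le k$,*

$$\|\Gamma_k-\Gamma_{j-1}\|_\infty\le\epsilon\ell_j,\qquad\|p_k-p_{j-1}\|_\infty\le2\epsilon(k-j+1).\tag{14}$$

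*Proof.* Between consecutive knots $s<s'$, we have $p_k=p_{k-1}+\delta(s')-\delta(s)$. A coordinate changes only if it lies in $[1/2,3/2]$, and then by at most $2\epsilon$.

Both $\delta(s)$ and $\delta(s')$ are orthogonal to $p_{k-1}-\mathbf1$. Hence $\|p_k-\mathbf1\|^2\le4\bar k\epsilon^2N\le N/16$. So on each side of a knot, at most $N/4$ coordinates lie outside $[1/2,3/2]$.

The means stay balanced because $\sum_i\mu_i=\sum_i\delta_i\mu_i=0$. Summing the changes over levels gives (14). ∎

**Lemma 9.** *With probability at least $1-e^{-2D}$, the following hold for all $1\le j\le J$ and all $s$, with $\tau=\Gamma_{j-1}(s)$ and $p=p_{j-1}(s)$:*

$$\Big|\sum_iU_{i,j}(\tau_i)\Big|_j+\ell_j^2\Big|\sum_ip_i^2U''_{i,j}(\tau_i)\Big|_j\le C\sqrt{ND},\tag{15}$$

$$\sup_{\|u\|=1}\sum_i\sup_{|x-\tau_i|\le\ell_j}|\langle u,A_jU^{(r)}_{i,j}(x)\rangle|\le CN\ell_j^{-r}\qquad(0\le r\le3).\tag{16}$$

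*On the same event, at every interior knot of every level $4\le k\le\bar k$,*

$$\sum_{i\text{ free}}|\langle u,Z_i\rangle+\langle w,a_i\rangle|\ge cN\quad\text{for all unit }u=P_ku\text{ and all }w\in\mathbb R^{d+2}.\tag{17}$$

*Proof.* Fix $s$ and condition on $\mathcal F_{j-1}$, which determines $\tau$ and $p$. Lemma 7(a), independence and a $1/2$-net of the sphere give (15) except with probability $e^{-10D}$.

We prove (16) with the larger radius $2\ell_j$. Fix $u$, and let $Y_i$ be $\ell_j^r$ times the inner supremum. Bound this supremum by the absolute value at $\tau_i$ plus the integral of the absolute derivative. Jensen's inequality and Lemma 7(a) give $\mathbb Ee^{Y_i}\le C$. Hence $\sum_iY_i\le CN$ except with probability $e^{-12N}$. The sum is a seminorm in $u$, so a $1/2$-net extends the bound to all $u$.

Apply these bounds on a grid of spacing at most $1/N$ in each linear piece of $\Gamma_{j-1}$. Since $1/\beta\le N$, this takes $O(n)$ points per level. The larger radius gives (16) for all $s$. Its cases $r=1,3$ show that the left side of (15) changes by at most $C$ between neighboring grid points.

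For (17), condition on $\mathcal F_{k-1}$. For fixed $u,w$, each term inside the absolute value is a constant plus a centered variable with variance at least $c$ and fourth moment at most $C$. By Paley–Zygmund, its absolute value exceeds some $c'>0$ with probability at least $c'$, whatever the constant is.

These events ask whether the independent points $(Z_i,a_i)$ lie in a union of two half-spaces of $\mathbb R^{2d+2}$. Such unions have VC dimension $O(d)$. For at most $N$ independent points and a class of VC dimension $V$, the expected largest deviation of a count from its mean is at most $C\sqrt{VN}$. This is [19, Section 8.3], whose symmetrization proof needs only independence.

By the bounded-differences inequality, all counts are within $C\sqrt{ND}$ of their means except with probability $e^{-10D}$. As $N/D$ is large, at least $c'N/4$ terms exceed $c'$ for every $u,w$. A union bound over the $O(nJ)$ grid points and knots completes the proof. ∎

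From now on, assume the events of Lemmas 7(c) and 9.

**Lemma 10.** *There is a constant $C_1$ such that, if $\beta$ is small enough, then $\sup_s|P_kX_k(\Gamma_k(s))|_k\le C_1\sqrt{ND}$ for $3\le k\le\bar k$.*

*Proof.* For $k=3$, use (10) and (15). Suppose the claim holds for $k-1$. At an interior level-$k$ knot, (10) and (15) give

$$|P_kX_k(\tau)|_k\le(\sqrt2C_1+C)\sqrt{ND}.$$

Consider the convex set of vectors $\beta P_k\sum_i\delta_iZ_i$, where $\delta$ is supported on the free workers and obeys the first two conditions of (13). By linear programming duality and (17), its support function at a unit vector $u=P_ku$ is

$$\beta\epsilon\min_w\sum_{i\text{ free}}|\langle u,Z_i\rangle+\langle w,a_i\rangle|\ge c\beta\epsilon N=\frac c\beta\sqrt{ND}.$$

So (13) is feasible provided $c/\beta\ge\sqrt2C_1+C$.

After the move, only the Taylor remainder is left at the knot. By (10), (14) and (16),

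$$|P_kX_k(\Gamma_k(s))|_k\le C(\beta\epsilon\ell_k)^2\sum_{j\le k}2^{(k-j)/2}N\ell_j^{-2}\le C\beta^2\epsilon^2N\le C\sqrt{ND}.$$

At the end knots, $X_k$ vanishes.

Between knots, $(X_k\circ\Gamma_k)''=\sum_{j\le k}\sum_ip_{k,i}^2U''_{i,j}(\Gamma_{k,i})$. Compare the $j$-th term with its value on $\Gamma_{j-1}$, which (15) bounds. By (14) and the cases $r=2,3$ of (16), this term has $|\cdot|_j$-norm at most

$$C\ell_j^{-2}\big(\sqrt{ND}+\epsilon N(k-j+1)\big).$$

Summing with (10) and using $\sqrt{ND}\le\epsilon N$ gives $|(X_k\circ\Gamma_k)''|_k\le C\epsilon N\ell_k^{-2}$. The error of linear interpolation between knots is therefore at most $C\beta^2\epsilon N=C\sqrt{ND}$.

The constants in the remainder and interpolation bounds depend on neither $C_1$ nor $\beta$. Choose $C_1$ above their sum and above the constant for $k=3$. Then choose $\beta$ to meet the feasibility condition. ∎

*Proof of Theorem 3.* Let $\Gamma=\Gamma_{\bar k}$. Worker $i$ takes its $r$-th step at the time $s$ when the $i$-th coordinate of $\Gamma$ reaches $r$, with ties broken arbitrarily. By Lemma 8, this defines an interleaving. After each step, all positions are within 1 of $\Gamma(s)$. Lemma 7(c) and the balance of the means give

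$$\sigma_\star\le\sup_s\|X_J(\Gamma(s))\|+CNG.$$

Split the identity into the orthogonal projections $P_{\bar k}$ and $\Pi_k=P_k-P_{k+1}$, $3\le k<\bar k$. The path does not move after level $\bar k$, so Lemma 10 and (15) give

$$\|P_{\bar k}X_J(\Gamma)\|\le C\sqrt{ND}\sum_{j=\bar k}^J\sqrt{\ell_j\|\Sigma\|+\theta}\le C\sqrt{ND\ell_{\bar k}\|\Sigma\|}+CJN\sqrt\theta .$$

On the range of $\Pi_k$, we have $\ell_k\Sigma\preceq2C_0\theta I$. Thus $\|\Pi_ky\|\le C\sqrt\theta\,|\Pi_ky|_j$ for all $j\ge k$. Write

$$X_J(\Gamma)=X_k(\Gamma_k)+\big(X_k(\Gamma)-X_k(\Gamma_k)\big)+\sum_{j>k}(X_j-X_{j-1})(\Gamma).$$

After applying $\Pi_k$, the first term has $|\cdot|_k$-norm at most $CN$ by Lemma 10. By (10), (14) and (16), the second has $|\cdot|_k$-norm at most $CN\sum_{j\le k}2^{(k-j)/2}\ell_k/\ell_j\le CN$. By (16), the $j$-th remaining term has $|\cdot|_j$-norm at most $CN$. Hence $\|\Pi_kX_J(\Gamma)\|\le CJN\sqrt\theta$.

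Adding squares yields

$$\sigma_\star^2\le CND\ell_{\bar k}\|\Sigma\|+CJ^3N^2G^2D.$$

Finally, $\ell_{\bar k}\le2+2me^{-cN/D}$ and $\|\Sigma\|\le G^2$. The total failure probability is at most $2e^{-2D}\le e^{-D}$. ∎

## D Proof of Corollary 4

**Random shards satisfy Assumption 1.** Fix $x$. Apply Lemma 6 to all $n$ centered gradients, with $Q$ restricting to shard $i$ and subtracting its mean. Then $F(u)^2=m\,u^\top\Sigma_iu$, and $\bar F$ does not depend on $i$. A union bound over $i$ gives Assumption 1 with an absolute $\kappa$, except with probability $e^{-D}$.

Given the partition, the local orders are independent and uniform. Since $N\ge CD\log n$, Theorem 3 provides an interleaving with $\sigma_\star^2\le CN^2DG^2\log^3n$ at $x$. The total failure probability is at most $2e^{-D}$.

**One shuffle serves all epochs.** For $\gamma\le1/(Ln)$, smoothness shows that a step increases $f$ by at most $\gamma G^2/2$. So, whatever the orders, $\|\nabla f\|^2\le2LF_0+TG^2$ throughout the run. All iterates therefore lie within distance

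$$\frac TL\Big(G+\sqrt{2LF_0+TG^2}\Big)$$

of $x_0$. By the choice of $D$, this ball has a $G/(Ln)$-net with at most $e^D/(2n)$ points. With probability at least $1-1/n$, every net point has a good interleaving.

In each epoch, use the interleaving of the nearest net point. Moving from that point to the iterate changes each prefix sum by at most $2G$. Applying (1) completes the proof. ∎
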